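# Reverse Engineering of Next/Eventually and Simple Until Queries Is Undecidable under a Fixed Prior Ontology

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-by-example asks whether some query returns all given positive examples and no negative one. We study this problem for disjunction-free queries in linear temporal logic LTL mediated by ontologies. We prove it undecidable for path and branching queries built with *next* and *eventually*, and for path and simple *until*-queries (those with no *until* nested on the left). In each case it is enough to take one fixed ontology whose only temporal operators are $\Box$ and $\Diamond$, two fixed positive examples, and one negative example with two facts. This answers an open question of Fortin et al. (IJCAI 2023) and refutes four upper bounds stated there. For queries with *eventually* alone, we show that the problem is NExpTime-complete under arbitrary LTL-ontologies.

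## 1 Introduction

People who cannot write a formal query can often say which data it should and should not return. Turning such examples into a query is the task of *query-by-example*, or QBE [Zloof, 1977]. For incomplete data accompanied by an ontology, the underlying decision problem is the following.

**Given:** an ontology $\mathcal O$ and finite sets $E^+$, $E^-$ of data instances.

**Problem:** is there a query in a prescribed class $\mathcal Q$ that follows from $\mathcal O$ and $\mathcal D$ for every $\mathcal D\in E^+$ and for no $\mathcal D\in E^-$?

Fortin et al. [2023] introduced this problem for timestamped data, with ontologies and queries in LTL. Their classes $\mathcal Q[\Diamond]$, $\mathcal Q[\bigcirc,\Diamond]$ and $\mathcal Q[\mathsf U]$ are generated by $\land$ and the indicated operators. Each has a subclass $\mathcal Q_p[\cdot]$ of *path* queries, and $\mathcal Q[\mathsf U_s]$ consists of the *simple* queries, in which $\mathsf U$ is never nested on the left.

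They showed that QBE is decidable for all these classes under Horn ontologies. The weakest non-Horn language they treated is the *Prior logic* $\mathit{LTL}^{\Box\Diamond}$, which has only the operators $\Box$ and $\Diamond$ and an NP-complete satisfiability problem [Ono and Nakamura, 1980]. For this language they classified the $\Diamond$-queries and left the $\bigcirc\Diamond$-queries open. For arbitrary LTL-ontologies they stated 2ExpTime or 2ExpSpace upper bounds for every class except $\mathcal Q[\mathsf U]$.

A Prior ontology cannot measure long distances, and it cannot even tell even times from odd ones. A query with $\bigcirc$ can measure distances, however, and the ontology can restrict which ones it measures.

**Example 1.** Let $A$ mean that a request is made and $B$ that a server is up. Suppose we know the following about a successful run: either there was one request and no outage, or there were two requests followed by one outage lasting a single instant. In a failed run there was one request followed by one such outage. No times are known.

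For every $d\ge1$, the query $\Diamond(A\land\bigcirc^dB)$ is certain for a successful run, since one outage cannot spoil two requests. It is not certain for a failed run. For $d\neq d'$, the query $\Diamond(A\land\bigcirc^dB\land\bigcirc^{d'}B)$ is not certain even for a successful run, as the requests may come $d$ and $d'$ instants before the outage. So a separating query of this shape stores exactly one number. ⊣

We show that Prior ontologies can impose arbitrary Diophantine equations on numbers stored in this way. As a result, **for each of $\mathcal Q_p[\bigcirc,\Diamond]$, $\mathcal Q[\bigcirc,\Diamond]$, $\mathcal Q_p[\mathsf U]$ and $\mathcal Q[\mathsf U_s]$, there is a fixed Prior ontology under which QBE is undecidable.** The only part of the input that varies is one timestamp.

In particular, the upper bounds stated for these four classes in [Fortin et al., 2023, Theorem 14] do not hold; Section 6 locates the gap. For the other two classes in that theorem, we lower the bounds to NExpTime and prove this optimal. Table 1 gives the resulting picture.

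| QBE for | Horn ontologies | $\mathit{LTL}^{\Box\Diamond}$ | LTL |
|---|---|---|---|
| $\mathcal Q_p[\Diamond]$, $\mathcal Q[\Diamond]$ | PSpace-complete | $\Sigma_2^p$-complete | **NExpTime-complete** |
| $\mathcal Q_p[\bigcirc,\Diamond]$, $\mathcal Q[\bigcirc,\Diamond]$ | PSpace-complete | **undecidable** | **undecidable** |
| $\mathcal Q_p[\mathsf U]$, $\mathcal Q[\mathsf U_s]$ | decidable | **undecidable** | **undecidable** |
| $\mathcal Q[\mathsf U]$ | decidable | open | open |

*Table 1: Combined complexity. Bold entries are proved here; the other results are from [Fortin et al., 2023].*

Two reductions are needed. For $\bigcirc\Diamond$-queries, the negative example imposes sums and divisibilities on the stored numbers, and the positive examples force common multiples to be least. Queries with $\mathsf U$ can evade these constraints by skipping positions. For them we use skipping to our advantage: the query stores an entire computation, and the positive examples compare it with a shifted copy of itself.

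## 2 Further Related Work

The closest undecidability results come from description logic. Botoeva et al. [2019] showed that conjunctive query entailment between $\mathcal{ALC}$ knowledge bases is undecidable, although it becomes decidable for unions of conjunctive queries. Funk et al. [2019] obtained undecidability results for separating examples by concepts. We exploit the same mismatch between disjunctive ontologies and disjunction-free queries as Botoeva et al. Their queries encode grids by means of binary relations, whereas ours are propositional and evaluated on a single line.

Later work on temporal QBE studies extremal separators and the space of all separators in the absence of ontologies [Jung et al., 2024; Ryzhikov et al., 2026]. Learning LTL-formulas of bounded size [Fijalkow and Lagarde, 2021] is decidable by enumeration. Separation of regular languages by first-order logic is decidable as well [Place and Zeitoun, 2016], but there the separators are closed under the Boolean operations.

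## 3 Preliminaries

A *letter* is a set of atoms, and an *interpretation* is an infinite word $w=w_0w_1\dots$ of letters. We use the strict semantics: $w,p\models\varphi\,\mathsf U\,\psi$ iff $\psi$ holds at some $q>p$ and $\varphi$ holds strictly between $p$ and $q$. We put $\bigcirc\varphi=\bot\,\mathsf U\,\varphi$, $\Diamond\varphi=\top\,\mathsf U\,\varphi$ and $\Box\varphi=\neg\Diamond\neg\varphi$. A formula is *true in* $w$ if it holds at position $0$.

An *ontology* $\mathcal O$ is a finite set of LTL-formulas, which its models satisfy at all times. It is a *Prior ontology* if it uses only the Booleans, $\Box$ and $\Diamond$. A *data instance* $\mathcal D$ is a finite set of facts $X(t)$, with $t\in\mathbb N$ given in unary. Its models are the $w$ with $X\in w_t$ for all these facts.

*Queries* are built from atoms, $\top$ and $\bot$ with $\land$ and $\mathsf U$. A query is *simple* if every left argument of $\mathsf U$ in it is $\bot$ or a conjunction of atoms, the empty conjunction being $\top$. The simple queries form $\mathcal Q[\mathsf U_s]$. Allowing only $\bot$ and $\top$ as left arguments gives $\mathcal Q[\bigcirc,\Diamond]$, and allowing only $\top$ gives $\mathcal Q[\Diamond]$. The path classes $\mathcal Q_p[\mathsf U]$, $\mathcal Q_p[\bigcirc,\Diamond]$ and $\mathcal Q_p[\Diamond]$ consist of the members of these three classes that have the form
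$$\rho_0\land\lambda_1\,\mathsf U\,(\rho_1\land\lambda_2\,\mathsf U\,(\dots\lambda_k\,\mathsf U\,\rho_k)),$$
where the $\rho_i$ are conjunctions of atoms.

A query $\varkappa$ *separates* $E=(E^+,E^-)$ *under* $\mathcal O$ if

- for each $\mathcal D\in E^+$, it is true in all models of $\mathcal O$ and $\mathcal D$, and
- for each $\mathcal D\in E^-$, it is false in some model of $\mathcal O$ and $\mathcal D$.

If some $\varkappa\in\mathcal Q$ does so, $E$ is *$\mathcal Q$-separable under* $\mathcal O$.

Write $w\le w'$ if $w_p\subseteq w'_p$ for all $p$. Queries are *monotone*: if $w\le w'$, every query true in $w$ is true in $w'$. An atom is *required* by a simple query if it occurs outside all left arguments. If the query is true in $w$, each required atom holds somewhere in $w$.

Both reductions describe the intended models by regular expressions. Fix a finite set $\Sigma$ of atoms, an atom $A\in\Sigma$, and a letter $f\subseteq\Sigma\setminus\{A\}$. A *scheme* is an expression
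$$M=\Phi_0^*\,\Psi_1\,\Phi_1^*\,\Psi_2\cdots\Phi_{r-1}^*\,\Psi_r,\tag{1}$$
where the $\Phi_i$ and $\Psi_i$ are sets of letters over $\Sigma$ and the $\Psi_i$ are non-empty. We omit $\Phi_i^*$ when $\Phi_i$ has no elements, and we write a singleton set of letters as its only member. In words and schemes, $\varnothing$ always denotes the *blank letter*, which contains no atoms. For a finite word $u$, let $\hat u=\varnothing\,u\,f^\omega$, so that the $p$th letter of $u$ is at time $p$.

Suppose we are given schemes $M_1,\dots,M_k$, with $k\geq2$ and $M_1=\varnothing^*\{A\}$, and a scheme $N$ in which one factor $\Psi_i$ is underlined. The *positive words* are the $\hat u$ such that $u$ matches some $M_j$. The *$t$-negative words* are the $\hat u$ such that $u$ matches $N$ with the underlined factor at position $t$. For fresh atoms $S_1,S_2,S,P$ and $t\ge1$, put
$$E_t=\bigl(\{\{S_1(0)\},\{S_2(0)\}\},\ \{\{S(0),P(t)\}\}\bigr).$$

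**Theorem 2.** *For any such schemes, there is a Prior ontology $\mathcal O$ with the following properties for all $t\ge1$.*

*(i) A query over $\Sigma$ that is true in all positive words and false in some $t$-negative word separates $E_t$ under $\mathcal O$.*

*(ii) If a simple query $\varkappa$ separates $E_t$ under $\mathcal O$, then some simple query $\Diamond(A\land\psi)$ over $\Sigma$ is true in all positive words and false in some $t$-negative word. Here $\psi$ is a conjunction of formulas $\lambda\,\mathsf U\,\chi$ and is true in $f^\omega$. If $\varkappa\in\mathcal Q[\bigcirc,\Diamond]$, then $\psi\in\mathcal Q[\bigcirc,\Diamond]$.*

The proof is in Appendix A.

## 4 QBE with $\mathit{LTL}^{\Box\Diamond}$-Ontologies: $\bigcirc\Diamond$-Queries

**Theorem 3.** *For every recursively enumerable set $W$ of positive integers, there is a Prior ontology $\mathcal O$ such that the following are equivalent for all $n\ge1$:*

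*(a) $n\in W$;*

*(b) $E_{3n+1}$ is $\mathcal Q_p[\bigcirc,\Diamond]$-separable under $\mathcal O$;*

*(c) $E_{3n+1}$ is $\mathcal Q[\bigcirc,\Diamond]$-separable under $\mathcal O$.*

The proof occupies this section. The implication (b) ⇒ (c) is trivial.

**Equations.** By the Davis–Putnam–Robinson–Matiyasevich theorem [Matiyasevich, 1970; Davis, 1973], there are non-zero polynomials $p,q$ with coefficients in $\mathbb N$ such that $n\in W$ iff $p(n,\boldsymbol x)=q(n,\boldsymbol x)$ has a solution in positive integers. We eliminate multiplication in the classical way (cf. [Robinson, 1949]).

**Lemma 4.** *There is a finite system $\mathcal S$ of equations $z=x+y$ and $z=\operatorname{lcm}(x,y)$, over a set $V$ of variables containing $\mathit{in}$ and $\mathit{one}$, such that $n\in W$ iff $\mathcal S$ has a solution in positive integers with $\mathit{in}=n$ and $\mathit{one}=1$.*

*Proof.* We have $z=xy$ iff $(x+y)^2=x^2+y^2+z+z$. Also, $z=x^2$ iff $z+x=\operatorname{lcm}(x,x+1)$, and $z=x$ iff $z=\operatorname{lcm}(x,x)$. Apply these equivalences, naming all subterms by new variables. ∎

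For a positive common multiple $z$ of $x$ and $y$,
$$z=\operatorname{lcm}(x,y)\quad\text{iff}\quad z\ne\alpha x+\beta y\ \text{ for all integers }\alpha,\beta\ge1.\tag{2}$$
Indeed, if $z=\alpha x+\beta y$, then $\beta y$ is a smaller common multiple. Conversely, a smaller common multiple $L$ gives the decomposition $z=L+(z-L)$.

**Covered words.** The *sorts* are the variables $z\in V$, a copy $z'$ of each of them, and one further symbol $h$. Let $\Sigma$ consist of $A$ and an atom $B_i$ for each sort $i$. We use the letters
$$a=\Sigma,\qquad f=\Sigma\setminus\{A\},\qquad b_i=f\setminus\{B_i\},\qquad c_i=a\setminus\{B_i\}.$$
In a word over these letters, an *anchor* is a position carrying $a$ or some $c_i$. A *defect of sort $i$* is a position carrying $b_i$ or $c_i$.

A *valuation* $d$ assigns a positive integer $d_i$ to each sort $i$. Under $d$, a defect $p$ of sort $i$ *covers* the position $p-d_i$. A finite word $u$ is *$d$-covered* if each of its anchors is covered by a defect. This is the case iff the query
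$$\varkappa_d=\Diamond\Bigl(A\land\bigwedge\nolimits_i\bigcirc^{d_i}B_i\Bigr)$$
is false in $\hat u$. Note that $\varkappa_d$ is equivalent to a $\mathcal Q_p[\bigcirc,\Diamond]$-query.

Call a word *balanced* if it has equally many anchors and defects. A defect covers only one position. So, in a balanced $d$-covered word, covering is a bijection from the defects to the anchors.

It follows that *a concatenation of balanced words is $d$-covered iff each factor is.* For the non-trivial direction, the anchors of the last factor can only be covered by defects of that factor. They use all of those defects, and we continue by induction.

**Gadgets.** A *term* is an expression $\tau=i_1+\dots+i_r+\langle J\rangle$ with $r\ge1$, $i_1,\dots,i_r\in V$ and $J\subseteq V$. We omit $\langle J\rangle$ if $J$ is empty. Under $d$, the term denotes the set
$$\tau(d)=\Bigl\{d_{i_1}+\dots+d_{i_r}+\sum\nolimits_{j\in J}n_jd_j\ \Bigm|\ n_j\in\mathbb N\Bigr\}.$$
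For $z\in V$ and $\Phi=\{f\}\cup\{c_j\mid j\in J\}$, define the scheme
$$G^+(z,\tau)=a\,a\,f^*\,c_h\,\Phi^*\,c_{i_1}\,\Phi^*\cdots c_{i_{r-1}}\,\Phi^*\,b_{i_r}\,b_{z'}.$$
Let $G^-(z,\tau)$ be the same scheme with its last two letters swapped. All words matching these schemes are balanced.

Intuitively, a letter $c_j$ covers one anchor but creates another. One of the two initial anchors therefore starts a chain that runs through the whole word, while the other reaches the end in a single jump.

**Lemma 5.** *Suppose $d_j<d_h$ for all $j\in V$, and let $e=d_{z'}-d_h$.*

*(i) If a $d$-covered word matches $G^\pm(z,\tau)$, then $e\in\tau(d)$ or $e\mp2\in\tau(d)$.*

*(ii) If $e\in\tau(d)$ and $d_j\ge2$ for all $j\in V$, then both $G^+(z,\tau)$ and $G^-(z,\tau)$ are matched by $d$-covered words.*

*Proof.* (i) Let $c_h$ be at position $p$, $b_{i_r}$ at $q$, and $b_{z'}$ at $q\pm1$. Since covering is a bijection, $p$ covers an anchor $s\in\{1,2\}$. Hence $d_h\le p-1$.

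The other initial anchor, $s'$, is covered by a defect to the right of $p$, which is at distance at least $p-1\ge d_h$ from $s'$. The sort of this defect is therefore not in $V$, so the defect is $b_{z'}$. Thus $d_{z'}=q\pm1-s'$.

Start at any $c$-letter and repeatedly move to the defect that covers the current anchor. This ends at a $b$-letter, which must be $b_{i_r}$ because $b_{z'}$ covers $s'$. Since each defect covers just one position, all $c$-letters lie on a single chain from $s$ to $q$. Adding up its steps gives $q-s=d_h+g$ for some $g\in\tau(d)$. Consequently,
$$e-g=\pm1-(s'-s)\in\{0,\pm2\}.$$

(ii) Write $e=d_{i_1}+\dots+d_{i_r}+\sum_j n_jd_j$. Take $(s,s')=(1,2)$ for $G^+$ and $(s,s')=(2,1)$ for $G^-$.

Starting at $s$, make a step of length $d_h$, then steps of lengths $d_{i_1},\dots,d_{i_{r-1}}$, and then $n_j$ steps of length $d_j$ for each $j\in J$. After each step, place the corresponding $c$-letter. Make a last step of length $d_{i_r}$ and place $b_{i_r}$ at the resulting position $q$.

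Place $b_{z'}$ at $s'+d_{z'}=q\pm1$. This position follows all the $c$-letters, as $d_{i_r}\ge2$. Fill the remaining positions after the two initial anchors with $f$. ∎

**The reduction.** The *demands* are the following pairs:

1. $(z,z)$, for each $z\in V$;
2. $(z,\mathit{one}+\langle\mathit{one}\rangle)$, for each $z\in V$;
3. $(z,x+y)$, for each equation $z=x+y$ in $\mathcal S$;
4. $(z,x+\langle x\rangle)$ and $(z,y+\langle y\rangle)$, for each equation $z=\operatorname{lcm}(x,y)$ in $\mathcal S$.

The negative scheme is the concatenation
$$N=(a\,f^*\,\underline{b_{\mathit{in}}})\ (a\,f\,f\,b_{\mathit{one}})\ \prod_{z\in V}(a\,a\,f^*\,b_z\,f\,f^*\,b_h)\prod_{\text{demands }(z,\tau)}G^+(z,\tau)\,G^-(z,\tau).$$
The positive schemes are

- $\varnothing^*\{A\}$;
- $a\,f^*\,a\,f^*\,b_i$, for each sort $i$;
- $G^+(z,x+y+\langle x,y\rangle)$, for each equation $z=\operatorname{lcm}(x,y)$ in $\mathcal S$.

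Let $\mathcal O$ be the ontology given by Theorem 2. It does not depend on $n$.

*Proof of (a) ⇒ (b).* Multiply a solution from Lemma 4 by 3 to obtain the values $d_z$, for $z\in V$. They still satisfy $\mathcal S$, and $d_{\mathit{in}}=3n$, $d_{\mathit{one}}=3$. Choose $d_h$ larger than all of them, and put $d_{z'}=d_h+d_z$.

Each factor of $N$ is matched by a $d$-covered word, with $b_{\mathit{in}}$ at position $3n+1$. This is clear for the first two factors. In $a\,a\,f^*b_z\,f\,f^*b_h$, place $b_z$ at $1+d_z$ and $b_h$ at $2+d_h$. For the demands, use Lemma 5(ii). Hence $\varkappa_d$ is false in a $(3n+1)$-negative word.

The query $\varkappa_d$ is clearly true in the positive words of the first kind. It is true in those of the second kind because one defect cannot cover two anchors. If it were false in a word of the third kind, Lemma 5(i) would give $\alpha,\beta\ge1$ with
$$\alpha d_x+\beta d_y\in\{d_z,\ d_z-2\}.$$
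The first value is excluded by (2), and the second by divisibility by 3. So $\varkappa_d$ separates $E_{3n+1}$ by Theorem 2(i). ∎

*Proof of (c) ⇒ (a).* Take $\Diamond(A\land\psi)$ from Theorem 2(ii), and a $(3n+1)$-negative word $\hat u$ in which it is false.

Distributing $\bigcirc$ over $\land$, write $\psi$ as a conjunction of formulas $\bigcirc^kX$, with $k\geq1$ and $X$ an atom, and formulas $\bigcirc^k\Diamond\chi$, with $k\ge0$. All of them are true in $f^\omega$. So every such $X$ is some $B_i$, and every $\bigcirc^k\Diamond\chi$ holds at all positions of $\hat u$. Dropping the latter conjuncts leaves a query
$$\pi=\Diamond\Bigl(A\land\bigwedge\nolimits_i\bigwedge\nolimits_{k\in K_i}\bigcirc^kB_i\Bigr)$$
that is still true in all positive words and false in $\hat u$.

If $K_i$ contained $k<k'$, then $\pi$ would be false in the positive word given by $a\,f^{k'-k-1}a\,f^{k-1}b_i$. Hence $|K_i|\le1$. A defect of sort $i$ thus falsifies the body of $\pi$ at no more than one anchor, and at none if $K_i$ is empty. The word $u$ is balanced and contains defects of all sorts, and the body of $\pi$ fails at all its anchors. So no $K_i$ is empty. Therefore $\pi=\varkappa_d$ for a valuation $d$, and each of the balanced factors of $u$ is $d$-covered.

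The first two factors give $d_{\mathit{in}}=3n$ and $d_{\mathit{one}}=3$. In a factor matching $a\,a\,f^*b_z\,f\,f^*b_h$, two defects at distance at least 2 cover adjacent anchors, so $d_z<d_h$. Thus Lemma 5 applies.

Consider a demand $(z,\tau)$ such that 3 divides $d_j$ for all $j\in J$. Then $\tau(d)$ lies in one residue class modulo 3. It cannot contain both $e-2$ and $e+2$, where $e=d_{z'}-d_h$. Applying Lemma 5(i) to both $G^+$ and $G^-$, we obtain $e\in\tau(d)$. We use this observation for the demands in order:

- Demands of the first kind give $d_{z'}-d_h=d_z$.
- Those of the second kind then show that 3 divides every $d_z$.
- Those of the third kind show that $d$ satisfies the additions in $\mathcal S$.
- Those of the fourth kind show that $d_z$ is a common multiple of $d_x$ and $d_y$ whenever $z=\operatorname{lcm}(x,y)$ is in $\mathcal S$.

If this common multiple were not least, then (2) and Lemma 5(ii) would give a positive word in which $\varkappa_d$ is false. So the numbers $d_z/3$ solve $\mathcal S$ with $\mathit{in}=n$ and $\mathit{one}=1$. Hence $n\in W$. ∎

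The separators $\varkappa_d$ contain one $\Diamond$, and their number of atom occurrences does not depend on $n$. They are interval queries in the sense of [Jung et al., 2024], so Theorem 3 covers that class too.

## 5 QBE with $\mathit{LTL}^{\Box\Diamond}$-Ontologies: $\mathsf U$-Queries

**Theorem 6.** *For every recursively enumerable set $W$ of positive integers, there is a Prior ontology $\mathcal O$ such that the following are equivalent for all $n\ge1$:*

*(a) $n\in W$;*

*(b) $E_{n+4}$ is $\mathcal Q_p[\mathsf U]$-separable under $\mathcal O$;*

*(c) $E_{n+4}$ is $\mathcal Q[\mathsf U_s]$-separable under $\mathcal O$.*

Again, (b) ⇒ (c) is trivial.

**Computations.** Take a deterministic one-tape Turing machine that accepts $1^n$ iff $n\in W$, with $0$ marking empty cells. We assume that it starts on an empty cell immediately before its input, never moves to the left of that cell, and accepts on an empty cell.

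Let $\Delta$ consist of the tape symbols, the state–symbol pairs, and end markers $\vdash$ and $\dashv$. Let $\mathit{init}$ and $\mathit{acc}$ be the pairs formed by $0$ with the initial and the accepting state. Let $\delta\colon\Delta^3\to\Delta$ compute the next content of a cell from the current contents of the cell and its two neighbours. End markers never change, and a head that moves onto $\dashv$ is lost.

For $\ell\ge n+4$, consider the sequence defined by
$$\sigma_1\dots\sigma_{\ell+1}={\vdash}\ \mathit{init}\ 1^n\,0^{\ell-n-3}\ {\dashv}\ {\vdash},\qquad\sigma_{i+\ell}=\delta(\sigma_{i-1},\sigma_i,\sigma_{i+1})\ \ (i\ge2).$$
Its blocks of length $\ell$ list the configurations of the machine for as long as they fit. So $\mathit{acc}$ occurs in it for all sufficiently large $\ell$ if $n\in W$, and for no $\ell$ otherwise.

**The negative scheme.** Let $\Gamma=\Delta\times\mathbb Z_3$, and call the second component of an element of $\Gamma$ its *tag*. Put
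$$\Sigma=\{A,C\}\cup\{B_\gamma\mid\gamma\in\Gamma\},\qquad a=\Sigma,\qquad f=\{C\}.$$
For $Y\subseteq\Gamma$, define the letter $\overline Y=\{C\}\cup\{B_\gamma\mid\gamma\notin Y\}$, and write $\overline\gamma$ for $\overline{\{\gamma\}}$. Then
$$\gamma\in Y\quad\text{iff}\quad B_\gamma\notin\overline Y\quad\text{iff}\quad\overline Y\subseteq\overline\gamma.$$
For $\sigma\in\Delta$, let $[\sigma]$ be the set of the three letters $\overline{(\sigma,r)}$ with $r\in\mathbb Z_3$. Let $[\Delta]$ be the union of these sets. Define
$$N=a\ \overline{({\vdash},1)}\ [\mathit{init}]\ [1]^*\ \underline{[0]}\ [0]^*\ \overline{({\dashv},1)}\ [{\vdash}]\ [\Delta]^*\ [\mathit{acc}]\ [\Delta]\ [\Delta]\ \varnothing.$$

Every $(n+4)$-negative word has the form
$$w(v)=\varnothing\ a\ \overline{v_1}\dots\overline{v_m}\ \varnothing\ f^\omega.$$
We call such a $v=v_1\dots v_m$ a *candidate*. Write $v_j=(\sigma_j,r_j)$, and let $\ell$ be the first index with $\sigma_\ell={\dashv}$. The candidate is *correct* if

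- **(C1)** $r_{j+1}=r_j+1$, for $1\le j<m$;
- **(C2)** $\sigma_{i+\ell}=\delta(\sigma_{i-1},\sigma_i,\sigma_{i+1})$, for $2\le i\le m-\ell-2$.

Condition (C1) implies $r_j\equiv j$ and $\ell\equiv1\pmod3$. Since $\sigma_{m-2}=\mathit{acc}$, a correct candidate exists iff $n\in W$.

**The positive schemes.** Besides $\varnothing^*\{A\}$, we take the schemes
$$a\ f^*\ \overline{\Delta\times\{r\}}\ \ \overline{\Delta\times\{r'\}}\ f^*\ \varnothing\qquad(r'\ne r+1),\tag{3}$$
$$a\ (\overline{\Gamma\setminus Z})^*\ \overline Z\ a\ f^*\ \overline{Y_1}\ \overline{Y_2}\ \overline{Y_3}\ f^*\ \varnothing\ \varnothing\ f\,f^*\ \varnothing.\tag{4}$$
Here $Z=\{{\dashv}\}\times\mathbb Z_3$. There is one scheme (4) for each choice of $\alpha_1,\alpha_2,\alpha_3\in\Delta$ and $r\in\mathbb Z_3$, with
$$\begin{aligned}
Y_1&=\{(\alpha_1,r-1)\}\cup(\Delta\times\{r\}),\\
Y_2&=\{(\alpha_2,r)\}\cup\bigl((\Delta\setminus\{\delta(\alpha_1,\alpha_2,\alpha_3)\})\times\{r+1\}\bigr),\\
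Y_3&=\{(\alpha_3,r+1)\}\cup(\Delta\times\{r+2\}).
\end{aligned}$$

If (C1) holds, then (C2) fails at $i$ iff, for some choice of the parameters,
$$v_{i-1},v_{i-1+\ell}\in Y_1,\qquad v_i,v_{i+\ell}\in Y_2,\qquad v_{i+1},v_{i+1+\ell}\in Y_3.\tag{5}$$
Indeed, the tags of $v_i$ and $v_{i+\ell}$ are $i$ and $i+1$ modulo 3, so (5) forces $r\equiv i$. For this $r$, it says that $(\sigma_{i-1},\sigma_i,\sigma_{i+1})=(\alpha_1,\alpha_2,\alpha_3)$ and $\sigma_{i+\ell}\ne\delta(\alpha_1,\alpha_2,\alpha_3)$.

Let $\mathcal O$ be the ontology that Theorem 2 provides for these schemes.

*Proof of (a) ⇒ (b).* For a correct candidate $v$, take the $\mathcal Q_p[\mathsf U]$-query
$$\varkappa_v=\Diamond\bigl(A\land B_{v_1}\,\mathsf U\,(B_{v_2}\,\mathsf U\,(\dots(B_{v_m}\,\mathsf U\,{\bigcirc}C)\dots))\bigr).$$
A *walk from* $p_0$ is a sequence $p_0<\dots<p_m$ such that $B_{v_j}$ holds strictly between $p_{j-1}$ and $p_j$. We say that these intermediate positions are *skipped at step $j$*. A walk that skips $s$ positions in total *lands* on $p_m+1=p_0+m+1+s$.

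Then $\varkappa_v$ is true iff some walk from a position $p_0>0$ carrying $A$ lands on a position carrying $C$. Steps of length one are always allowed.

In $w(v)$, the atom $A$ holds only at 1, and $B_{v_j}$ fails at $j+1$. So the only walk from 1 skips nothing and lands on the blank position $m+2$. Thus $\varkappa_v$ is false in $w(v)$.

The query is clearly true in the words given by $\varnothing^*\{A\}$. Suppose it is false in another positive word. Then every walk from an $A$-position lands on a blank.

*Scheme (3).* The only blank after time 0 must be at $m+2$, so no walk from 1 skips exactly one position. Hence, whenever a letter $\overline Y$ stands at a position $j+1\le m+1$, we have $v_j\in Y$. This contradicts (C1).

*Scheme (4).* Let the second $a$ be at $x=k+2$, where $k\ge1$. Let the blanks after time 0 be at $y$, $y+1$ and $y'\ge y+3$.

The walk from 1 without skips lands on $m+2$. So $m+2\ge y>x$, and $m>k$. A walk from 1 can then skip $x$ at step $k+1$, since $a$ contains all atoms. Hence both $m+2$ and $m+3$ are blank, which gives $y=m+2$. As $y+2$ is not blank, *no walk from 1 skips exactly two positions*.

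The walk from $x$ without skips lands on $y+k+1\ge y+2$, and so on $y'$. Hence *no walk from $x$ skips exactly one position*.

If $B_{v_j}$ held at $j+1$ for some $j\le k$, a walk from 1 could skip exactly $j+1$ and $x$. So $v_1,\dots,v_{k-1}\notin Z$ and $v_k\in Z$. This means that $k=\ell$.

Let $\overline{Y_1},\overline{Y_2},\overline{Y_3}$ stand at $x+i-1$, $x+i$, $x+i+1$. They lie strictly between $x$ and $y$, so $2\le i\le m-\ell-2$. Consider one of them, say $\overline Y$ at $x+j$.

- If $v_j\notin Y$, a walk from $x$ can skip just $x+j$, at step $j$.
- If $v_{j+\ell}\notin Y$, a walk from 1 can skip just $x$ and $x+j$, at steps $\ell+1$ and $\ell+j$. (These steps coincide if $j=1$.)

Both possibilities have been excluded. So (5) holds, contrary to (C2).

Thus $\varkappa_v$ is true in all positive words, and it separates $E_{n+4}$ by Theorem 2(i). ∎

*Proof of (c) ⇒ (a).* Take $\Diamond(A\land\psi)$ from Theorem 2(ii), and a candidate $v$ such that this query is false in $w=w(v)$. Then $w,1\not\models\psi$. As $\psi$ is true in $f^\omega$, it requires no atom other than $C$. We show that $v$ is correct.

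If (C1) fails at $j$, then
$$u=a\ f^{j-1}\ \overline{\Delta\times\{r_j\}}\ \ \overline{\Delta\times\{r_{j+1}\}}\ f^{m-j-1}\ \varnothing$$
matches (3), and $\hat u\le w$. By monotonicity, $\Diamond(A\land\psi)$ is false in the positive word $\hat u$, which is impossible.

Now suppose that (C1) holds and (C2) fails at $i$. Choose $Y_1,Y_2,Y_3$ satisfying (5). Let $g$ be the positive word from scheme (4) that has

- its second $a$ at $x=\ell+2$;
- the letters $\overline{Y_1},\overline{Y_2},\overline{Y_3}$ at $x+i-1$, $x+i$, $x+i+1$;
- its three blanks after time 0 at $m+2$, $m+3$ and $m+\ell+3$.

By the definition of $\ell$, by (5), and by the placement of the blanks,
$$g_p\subseteq w_p\quad\text{for }1\le p\le\ell+1,\tag{6}$$
$$g_{p+1}\subseteq w_p\quad\text{for }p\ge\ell+2,\tag{7}$$
$$g_{p+\ell+1}\subseteq w_p\quad\text{for }p\ge1.\tag{8}$$
From (8) and monotonicity, $g,x\not\models\psi$. To handle position 1, we prove the following.

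*Claim. If a simple query $\xi$ requires no atom other than $C$, and $p\ge1$, then $g,p\models\xi$ implies $w,p\models\xi$.*

We use induction on $\xi$. The cases of $\top$, $\bot$ and $\land$ are immediate. After time 0, the atom $C$ fails in $w$ only at $m+2$, where it also fails in $g$.

Let $\xi=\lambda\,\mathsf U\,\xi'$ hold at $p$ in $g$, with witness $q>p$. Suppose first that the open interval $(p,q)$ contains no position $\ge\ell+2$. Then $\lambda$ holds throughout this interval in $w$ by (6), and $w,q\models\xi'$ by the induction hypothesis.

Otherwise, $q-1>p$ and $q-1\ge\ell+2$. Then (7) and monotonicity give $w,q-1\models\xi'$. Moreover, $\lambda$ holds in $w$ at every $s\in(p,q-1)$. For $s\le\ell+1$ this follows from (6). For $s\ge\ell+2$ it follows from (7), because $s+1\in(p,q)$. This proves the claim.

By the claim, $g,1\not\models\psi$. Since $A$ holds in $g$ only at 1 and $x$, the query $\Diamond(A\land\psi)$ is false in the positive word $g$, a contradiction. So $v$ is correct and $n\in W$. ∎

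**Corollary 7.** *Let $\mathcal Q$ be one of $\mathcal Q_p[\bigcirc,\Diamond]$, $\mathcal Q[\bigcirc,\Diamond]$, $\mathcal Q_p[\mathsf U]$, $\mathcal Q[\mathsf U_s]$. There is a Prior ontology $\mathcal O$ under which $\mathcal Q$-separability is $\Sigma^0_1$-complete, already for the example sets $E_t$. For this $\mathcal O$, no computable function of $t$ bounds the size of a smallest $\mathcal Q$-separator of the separable $E_t$.*

*Proof.* Whether a given query separates a given example set reduces to LTL-satisfiability, so it is decidable. Hence separability is recursively enumerable. For hardness, take a $\Sigma^0_1$-complete $W$ in Theorem 3 or 6. A computable size bound would make separability decidable. ∎

Two positive examples are necessary for undecidability. If $E^+=\{\mathcal D\}$ and any query separates $E$, then so does $\bigwedge_{X(t)\in\mathcal D}\bigcirc^tX$, which is expressible in all four classes. Indeed, if a negative example entails this query, then all its models are models of $\mathcal D$.

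## 6 QBE with LTL-Ontologies

Corollary 7 applies a fortiori to LTL-ontologies, and so it contradicts Theorem 14 of [Fortin et al., 2023]. The proof given there represents the entailed queries by a transition system whose states are sets of types of the ontology. The next example shows why this does not work. It does not affect the constructions in that paper for empty or Horn ontologies.

**Example 8.** Let $\mathcal O=\{A\leftrightarrow\neg B,\ \Diamond A,\ \Diamond B\}$ and $\mathcal D=\{A(0)\}$. There are two types, $\mathit{tp}_A$ and $\mathit{tp}_B$. The only state labelled by $A$ is the initial state $\{\mathit{tp}_A\}$, and the only state labelled by $B$ is $\{\mathit{tp}_B\}$.

The query $\Diamond(A\land\bigcirc B)$ is true in all models. So the system needs a $\bigcirc$-transition from $\{\mathit{tp}_A\}$ to $\{\mathit{tp}_B\}$. But then it also certifies $\bigcirc B$, which is not entailed. The difficulty is that a witness for $\Diamond$ may be chosen by looking ahead in the model, and its type does not record this choice. ⊣

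Witnesses for $\Diamond$-queries can be chosen greedily, and these queries remain decidable.

**Theorem 9.** *For $\mathcal Q\in\{\mathcal Q_p[\Diamond],\mathcal Q[\Diamond]\}$, deciding $\mathcal Q$-separability under LTL-ontologies is NExpTime-complete for combined complexity. It is in NP for every fixed LTL-ontology.*

The upper bounds adapt the query-shortening argument that Fortin et al. use for Prior ontologies. The lower bound encodes 3-colourings of an exponentially large graph as common subsequences. Both proofs are in Appendix B.

## 7 Conclusions

Among the six query classes considered here, only those built with $\Diamond$ alone have a decidable QBE problem under Prior or full LTL-ontologies. For the other four, decidability is not restored by fixing the ontology and allowing just three examples. An exact algorithm for them has to restrict the ontology further or impose a limit on the queries, such as a size bound.

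Our results do not cover $\mathcal Q[\mathsf U]$. A left argument such as $\Diamond A$ lets a query skip many positions before a later anchor, and the claim in the proof of Theorem 6 then fails. Whether QBE for $\mathcal Q[\mathsf U]$ is decidable under Prior or LTL-ontologies remains open.

# Appendix: Proofs

## A Proofs for Section 3

*Proof of Theorem 2.* For a set $\Phi$ of letters, let $\theta(\Phi)=\bigvee_{e\in\Phi}\bigwedge_{X\in e}X$. For each scheme $M$ of the form (1), take fresh atoms $P_1,\dots,P_r$, called its *markers*, and put
$$\eta_i=\Diamond P_{i+1}\land\Box\bigl(\Diamond P_{i+1}\to\theta(\Phi_i)\bigr)\ \ (0\le i<r),\qquad\eta_r=\Box\,\theta(\{f\}),$$
$$\varphi_M=\eta_0\land\bigwedge_{i=1}^r\Box\bigl(P_i\to(\Box\neg P_i\land\theta(\Psi_i)\land\eta_i)\bigr).$$

If $\varphi_M$ is true in $w$, then each $P_i$ holds at exactly one time $p_i>0$, and $p_1<\dots<p_r$. Moreover, $\hat u\le w$ for some $u$ that matches $M$ with each $\Psi_i$ at position $p_i$. Conversely, for any $u$ matching $M$ in this way, adding each $P_i$ to $\hat u$ at $p_i$ makes $\varphi_M$ true.

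Let $\mathcal P$ be the set of all markers of $M_1,\dots,M_k$, and let $P$ be the marker of the underlined factor of $N$. The ontology $\mathcal O$ consists of the two axioms
$$S_1\lor S_2\to\bigvee_j\varphi_{M_j},\qquad S\to\varphi_N\land\Box\bigwedge\mathcal P.$$
The use of two positive examples to hide auxiliary atoms is borrowed from [Fortin et al., 2023, Theorem 4].

(i) Every model of $\mathcal O$ and a positive example lies above a positive word, so monotonicity applies. Every $t$-negative word extends to a model of $\mathcal O$ and $\{S(0),P(t)\}$ without any change on $\Sigma$: add $S$ at time 0, the markers of $N$ at their positions, and all of $\mathcal P$ at all times after 0.

(ii) We first remove the atoms outside $\Sigma$. A *standard model* is obtained from a positive word by adding the markers of a scheme that it matches, and one of $S_1,S_2$ at time 0. The query $\varkappa$ is true in all standard models. Since $k\ge2$, every atom outside $\Sigma$ is false throughout some standard model. So no such atom is required by $\varkappa$.

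Obtain $\varkappa'$ from $\varkappa$ by deleting the atoms of $\mathcal P$ from all left arguments, and then replacing by $\bot$ each left argument that still contains an atom outside $\Sigma$. Then $\varkappa'$ is a simple query over $\Sigma$. If $\varkappa\in\mathcal Q[\bigcirc,\Diamond]$, then $\varkappa'=\varkappa$.

Left arguments are evaluated only at times after 0. At those times, standard models contain no atoms outside $\Sigma\cup\mathcal P$. So $\varkappa'$ is true in all standard models, and hence in all positive words.

Take a model of $\mathcal O$ and the negative example in which $\varkappa$ is false. It satisfies all of $\mathcal P$ after time 0, so $\varkappa'$ is false in it too. By monotonicity, $\varkappa'$ is false in a $t$-negative word $w$.

Choose a conjunct of $\varkappa'$ that is false in $w$. It is true in all positive words, which start with a blank, so it has the form $\lambda\,\mathsf U\,\chi$. We show that this conjunct is the required query.

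*Claim. If a simple query $\xi$ of temporal depth at most $d$ is true in $f^\omega$ and in some word that begins with $d+1$ blanks, then it holds at all positions of $w$.*

We use induction on $\xi$. It cannot be an atom or $\bot$, and the cases of $\top$ and $\land$ are clear. Let $\xi=\lambda'\,\mathsf U\,\xi'$, so that $\xi'$ is true in $f^\omega$. If $\lambda'=\top$, we are done because $w$ ends in $f^\omega$. Otherwise $\lambda'$ fails at the blank position 1 of the given word, so $\xi'$ holds there. By the induction hypothesis, $\xi'$ holds everywhere in $w$, and then so does $\xi$. This proves the claim.

The conjunct $\lambda\,\mathsf U\,\chi$ is true in $\varnothing^j\{A\}f^\omega$ for all $j\ge1$. By the claim, it is false in $f^\omega$, and therefore so is $\chi$. In $\varnothing\{A\}f^\omega$, the witness for $\chi$ must then be position 1.

It follows that $A$ is the only atom that can be a conjunct of $\chi$. The $\mathsf U$-conjuncts of $\chi$ are true in $\{A\}f^\omega$. They do not depend on the first letter, so they are true in $f^\omega$. As $\chi$ is false in $f^\omega$, the atom $A$ is indeed a conjunct. Thus $\chi=A\land\psi$, with $\psi$ as required.

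Finally, in $\varnothing\varnothing\{A\}f^\omega$ the witness must be position 2. So $\lambda$ holds at a blank, which means that $\lambda=\top$. ∎

## B Proofs for Section 6

*Proof of Theorem 9.* Every $\mathcal Q[\Diamond]$-query is equivalent to a conjunction of path $\Diamond$-queries [Fortin et al., 2023, proof of Theorem 4]. So $E$ is $\mathcal Q[\Diamond]$-separable iff $(E^+,\{\mathcal D\})$ is $\mathcal Q_p[\Diamond]$-separable for each $\mathcal D\in E^-$. It therefore suffices to prove the upper bounds for path queries, and the lower bound for path queries with one negative example. We abbreviate $\rho_0\land\Diamond(\rho_1\land\dots\land\Diamond\rho_r)$ to $\rho_0\rho_1\dots\rho_r$.

**Upper bounds.** By monotonicity, we may consider only those models of $\mathcal O$ and $\mathcal D$ in which atoms that do not occur in $\mathcal O$ hold exactly where $\mathcal D$ asserts them. The standard translation of LTL [Vardi and Wolper, 1994] gives a Büchi automaton $\mathfrak A_{\mathcal D}$ for these models in time $\mathit{poly}(|E|)\cdot2^{O(|\mathcal O|)}$. Let $H$ bound the number of states of these automata.

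A path query is recognised by a deterministic automaton that matches the $\rho_i$ greedily. Whether it separates $E$ can thus be checked in time polynomial in its size and the sizes of the $\mathfrak A_{\mathcal D}$. Atoms that occur in neither $\mathcal O$ nor $E$ can be identified with one another. So it remains to show that some separator, if there is any, has depth at most $H(1+|E^-|)$.

Call $\rho$ *recurrent for* $\mathcal D$ if it holds infinitely often in every word accepted by $\mathfrak A_{\mathcal D}$. If $\rho$ is not recurrent, then some accepted word falsifies it at all times $\ge H$. To obtain such a word, follow a shortest path to an accepting state on a cycle that avoids $\rho$, and repeat that cycle.

Let $\rho_0\dots\rho_r$ separate $E$. Let $j\geq1$ be maximal such that $\rho_j$ is not recurrent for some positive example, or let $j=0$ if there is no such index. In every model of a positive example, $\rho_j$ holds at some time $\ge j$. Hence $j<H$.

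Start with $\rho_0\dots\rho_j$. For each $\mathcal D\in E^-$ such that some $\rho_i$ with $i>j$ is not recurrent for $\mathcal D$, append $H$ copies of one such $\rho_i$. The resulting query has the required depth. It is entailed by the positive examples and by none of these $\mathcal D$. For any other negative example, all the $\rho_i$ with $i>j$ are recurrent, so a model refuting $\rho_0\dots\rho_r$ already refutes $\rho_0\dots\rho_j$.

**Lower bound.** It is NExpTime-complete to decide 3-colourability of a graph on $\{1,\dots,L\}$ whose edges are given by a Boolean circuit on binary vertex numbers [Papadimitriou and Yannakakis, 1986].

Regard the three colours as atoms. Let $e$ be the letter containing all of them, and let $e_X=e\setminus\{X\}$. Let $\mathcal W$ consist of $\varnothing\,e^L\,\varnothing^\omega$ and the words
$$w_{i,j,X}=\varnothing\ e^{i-1}\,e_X\,e^{j-i}\,e_X\,e^{L-j}\ \varnothing^\omega,$$
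for all edges $\{i,j\}$ with $i<j$ and all colours $X$. Let $w^-=\varnothing\,(\varnothing\,e)^{L-1}\,\varnothing^\omega$.

There are polynomial-size LTL-formulas $\varphi^+$ and $\varphi^-$ whose models, restricted to the colours, are exactly the words in $\mathcal W$ and the word $w^-$, respectively. They use auxiliary atoms for a binary clock, and $\varphi^+$ also uses time-invariant atoms for $X$, the bits of $i$ and $j$, and the gates of the circuit. Take copies $\varphi^+_1,\varphi^+_2$ of $\varphi^+$ with disjoint auxiliary atoms, and let
$$\mathcal O=\{S_1\to\varphi^+_1,\ \ S_2\to\varphi^+_2,\ \ S\to\varphi^-\}.$$
The positive examples are $\{S_1(0)\}$ and $\{S_2(0)\}$, and the negative example is $\{S(0)\}$. A query entailed by both positive examples contains only colours. So the separators are the queries over the colours that are true throughout $\mathcal W$ and false in $w^-$.

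Consider $\rho_0\dots\rho_r$ over the colours, with $r\ge1$ and $\rho_r\ne\top$. It is true in $\varnothing e^L\varnothing^\omega$ iff $\rho_0=\top$ and $r\le L$. Assume this.

Greedy matching in $\varnothing(\varnothing e)^\omega$ places $\rho_r$ at $2r$ if none of $\rho_1,\dots,\rho_r$ is $\top$, and at a smaller even position otherwise. So the query is false in $w^-$ iff $r=L$ and each of $\rho_1,\dots,\rho_L$ contains a colour.

A match of such a query in $w_{i,j,X}$ omits exactly one of the positions $1,\dots,L+1$. If $X\notin\rho_i$, we can omit $j+1$. If $X\notin\rho_j$, we can omit $i$. If $X$ occurs in both, then $\rho_i$ must go to $i+1$, which forces $\rho_j$ to $j+1$, where $X$ fails.

Thus the separators correspond to assignments of non-empty sets of colours to the vertices in which adjacent vertices receive disjoint sets. Such an assignment exists iff the graph is 3-colourable. ∎
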